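# Prim–Dijkstra Routing on Long Nets: A Square-Root Law for the Cost–Radius Tradeoff in the Manhattan Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

Classical guarantees for shallow routing trees pay extra wire in proportion to the minimum spanning tree (MST). We show that in the Manhattan plane the extra wire grows only as the square root of the MST length. Let $\Delta$ be the largest source–terminal distance, and let $m$ be at least a sufficiently large constant times $\Delta+H$. Over instances with MST length at most $m$, the worst-case extra length that a terminal-only tree needs to achieve radius $\Delta+H$ is

$$\Theta\!\left(\Delta^2/H+\sqrt{m\Delta\ln(1+\Delta/H)}\right).$$

Steiner points reduce the first term to $\Delta\ln(1+\Delta/H)$ and leave the second unchanged. When the MST length is at least $\lambda\Delta$ and $\lambda\to\infty$, the worst-case common factor for length and radius is $1+\Theta(\sqrt{\ln\lambda/\lambda})$. For length and per-terminal stretch it is $1+\Theta(\lambda^{-1/3})$. Finally, every Manhattan instance has a terminal-only tree with common factor at most $1.99$, which answers a question of Zhu.

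## 1 Introduction

Every shortcut has a price. In the plane, shortcuts can share it.

An MST uses the least wire among terminal-only trees, but it may reach a terminal by a long way round. The Prim–Dijkstra construction trades these two concerns heuristically [2]. The constructions with guarantees cut the MST into pieces and reconnect them to the source [3, 5, 9]. Zhu [14] recently gave a clean form of this idea for the global radius. If the MST has length $M$, a bottom-up height partition achieves radius $\Delta+H$ with extra length $M\Delta/H$. At $H=\Delta$, length and radius are both within two of their lower bounds. Zhu showed that two is optimal in arbitrary metrics and left the Manhattan plane open.

The metrics that force the factor two have many long arms, all far from the source and with their tips far from one another. In them, $M/\Delta$ tends to infinity. A Manhattan ball has no room for such a structure. This suggests a question that the usual ratio bounds conceal: **inside a fixed ball, how fast does the price of a radius bound grow with the amount of wire?**

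Our contributions are as follows:

- We prove a square-root law for arbitrary 1-Lipschitz slack. Up to an additive term independent of $M$, the extra length is $O(\sqrt{MI})$, where $I$ is the integral of the reciprocal slack. For every slack profile this is tight once $M$ is large enough, even with Steiner points.
- We determine the worst-case price of radius $\Delta+H$ up to absolute constants, with and without Steiner points, once the permitted MST length exceeds a sufficiently large constant times $\Delta+H$.
- We show that the tradeoff vanishes as $M/\Delta\to\infty$, at polynomially different rates for global radius and per-terminal stretch.
- We prove that the worst-case common factor in the Manhattan plane lies between $3/2$ and $1.99$.

## 2 The Cost–Radius Problem with Slack

### 2.1 Model

An instance is a finite set $V\subset\mathbb R^2$ containing the source $r=(0,0)$ and at least one other point. Write $|x|$ for the $\ell_1$ norm, $M$ for the MST length, and

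$$\Delta=\max_{v\in V}|v|,\qquad B=\{x:|x|\le\Delta\}.$$

A *terminal tree* has vertex set $V$. A *Steiner tree* may have finitely many additional vertices. Edges have Manhattan length. The total length is $L(T)$, and the radius is $R(T)=\max_{v\in V}d_T(r,v)$. The *detour* of $v$ is $d_T(r,v)-|v|$. Our lower-bound instances lie on square lattices, so they can be scaled into $\mathbb Z^2$.

A *slack profile* is a function $\sigma:B\to(0,\infty)$ with $|\sigma(x)-\sigma(y)|\le|x-y|$. A tree *meets* $\sigma$ if every terminal $v$ has detour at most $\sigma(v)$. The *slack integral* is

$$I=\int_B\frac{dx}{\sigma(x)} .$$

All constants in $O$, $\Omega$ and $\Theta$ are absolute.

**Example (global radius).** The bound $R(T)\le\Delta+H$ is the profile $\sigma(x)=H+\Delta-|x|$. Here $I=\int_0^\Delta 4t\,dt/(H+\Delta-t)$. Both $4t$ and $1/(H+\Delta-t)$ increase, so Chebyshev's integral inequality and $t\le\Delta$ give

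$$2J\le I\le4J,\qquad J:=\Delta\ln(1+\Delta/H).\tag{1}$$

**Example (per-terminal stretch).** Let $0<\varepsilon\le1$, and let $\delta$ be the smallest nonzero $|v|$. Stretch at most $1+\varepsilon$, meaning $d_T(r,v)\le(1+\varepsilon)|v|$ for all $v\in V$, is the profile $\sigma(x)=\varepsilon\max\{|x|,\delta\}$. Here $I\le4\Delta/\varepsilon$.

### 2.2 Constructions and guarantees

Khuller, Raghavachari and Young [9] obtain stretch $1+\varepsilon$ with extra length $2M/\varepsilon$. Le et al. [10] recently reduced the leading constant to about $0.987$ in the Euclidean plane. Steiner points make the dependence on $1/\varepsilon$ logarithmic in the rectilinear setting [4, 6, 8]. All these bounds are linear in $M$.

We use Zhu's height partition [14] with a threshold $\tau(u)>0$ that may depend on the vertex. Cutting a tree according to individual delay bounds also appears in Held and Rotter [8].

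> **Partition($\tau$).** Root an MST at $r$ and set every $h_v=0$. Process the nonroot vertices $v$ in postorder. Let $u$ be the parent of $v$ and $e_v=|u-v|$. If $e_v+h_v\le\tau(u)$, keep the edge and set $h_u\gets\max\{h_u,e_v+h_v\}$. Otherwise delete the edge and call $v$ a *portal*.

The remaining components are the *residuals*. The top of each is a portal or $r$. For a portal $p$, let $\mu_p$ be $e_p$ plus the length of its residual. The rule gives three facts.

- **(P1)** A residual with top $p$ has height at most $\tau(p)$.
- **(P2)** If a portal $p$ has parent $u$, then $\mu_p\ge e_p+h_p>\tau(u)$.
- **(P3)** The values $\mu_p$ and the length of the root residual sum to $M$.

### 2.3 Neighboring results

The closest precedent in spirit is due to Aldous and Kendall [1]. For $n$ points in a square of area $n$, they add $o(n)$ length to a Steiner minimal tree and make Euclidean routes short on average over pairs. The idea of laying a sparse network over an optimal tree comes from there. Here every source path is constrained, the error is measured against $M$, terminal-only trees are covered, and the bounds on extra length match.

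We also use Whitney's decomposition [13], a version of Few's $O(\sqrt k)$ bound for connecting $k$ points in a square [7], and the familiar examples with terminals on the boundary of a ball [6, 12]. Approximating the optimum of a given instance [11] is a separate question.

## 3 New Theory

### 3.1 The square-root law

**Theorem 1 (Square-root law).** *There is an absolute constant $C_0$ such that the following hold in the Manhattan plane for every $\Delta>0$ and every slack profile $\sigma$ on $B$.*

*(a) Every instance with this $\Delta$ has a Steiner tree and a terminal tree that meet $\sigma$ and satisfy, respectively,*

$$L\le M+O\big(I+\sqrt{MI}\big)\qquad\text{and}\qquad L\le M+O\big(\Delta^2/\min\sigma+\sqrt{MI}\big).$$

*(b) For every $m\ge C_0(I+\sigma(r))$ there is an instance with this $\Delta$ and $m/C_0\le M\le m$ in which every tree meeting $\sigma$, with or without Steiner points, has*

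$$L\ge M+\sqrt{mI}/C_0 .$$

*Proof sketch.* Run Partition($\sigma/6$). The slacks of the portals sum to at most $7M$. Divide $B$ into square cells whose side is proportional to the local slack. A cell of side $s$ with $k$ portals can be wired internally at cost $O(s\sqrt k)$, and Cauchy–Schwarz sums these costs to $O(\sqrt{MI})$. A backbone, whose length bound does not involve $M$, reaches every occupied cell without detour.

For (b), take cells of side about $\theta\sigma$, where $\theta\approx\sqrt{I/m}$. Each cell receives a maze whose length is a constant times the local slack. A path cannot afford to follow the maze, and cutting through it costs a constant fraction of the cell's side. Appendices A–C give the full proof.

### 3.2 The price of a radius bound

Fix $\Delta$. For an instance, consider the infimum of $L(T)-M$ over terminal trees with $R(T)\le\Delta+H$. Let $X(m,H)$ be the supremum of this value over instances with $M\le m$. Define $X_{\rm St}(m,H)$ in the same way for Steiner trees.

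**Theorem 2 (Global radius).** *There is an absolute constant $C$ such that, for all $H>0$ and $m\ge C(\Delta+H)$, with $J=\Delta\ln(1+\Delta/H)$,*

$$X(m,H)=\Theta\big(\Delta^2/H+\sqrt{mJ}\big),\qquad X_{\rm St}(m,H)=\Theta\big(J+\sqrt{mJ}\big).$$

Put $\lambda=M/\Delta$. The theorem replaces the extra length $\lambda\Delta^2/H$ of [14] by $O(\Delta^2/H+\Delta\sqrt{\lambda\ln(1+\Delta/H)})$.

The *common factor* of an instance is $\min_T\max\{L(T)/M,\,R(T)/\Delta\}$, taken over terminal trees. Let $c_{\rm rad}(\lambda)$ be its supremum over instances with $M\ge\lambda\Delta$. Define $c_{\rm str}(\lambda)$ by replacing $R(T)/\Delta$ with $\max_{v\ne r}d_T(r,v)/|v|$.

**Theorem 3 (Long nets).** *As $\lambda\to\infty$,*

$$c_{\rm rad}(\lambda)=1+\Theta\Big(\sqrt{\ln\lambda/\lambda}\Big),\qquad c_{\rm str}(\lambda)=1+\Theta\big(\lambda^{-1/3}\big).$$

*Both estimates also hold when Steiner trees are allowed.*

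With Steiner points, the radius slack can be removed entirely.

**Corollary 4 (Optimal radius).** *Every instance with $n$ terminals has a Steiner tree with $R=\Delta$ and $L\le M+O\big(\Delta\ln n+\sqrt{M\Delta\ln n}\big)$.*

Appendix D proves these three statements.

### 3.3 Below the factor-two boundary

**Theorem 5.** *Every Manhattan instance has a terminal tree with $L\le1.99M$ and $R\le1.99\Delta$. The constant cannot be replaced by any number below $3/2$.*

*Proof.* Scale so that $\Delta=1$, and put $H=0.99$.

Suppose first that $M\le50$. Run Partition with $\tau(u)=1+H-|u|$ and join every portal to $r$. By (P1), the radius is at most $1+H$. If there is no portal, then $L=M$.

Otherwise let there be $k$ portals. Each has $\mu_p>H$. Some portal $p$ has its parent $u$ in the root residual, and that residual has length at least $|u|$. Together with $\mu_p>1+H-|u|$, this gives $M>1+kH$ by (P3). Therefore

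$$L-M\le k<(M-1)/H\le HM,$$

where the last step uses $M(1-H^2)\le0.995$.

Now suppose that $M>50$. Run Partition with the constant threshold $H-1/3$. It creates $k\le M/(H-1/3)$ portals. In the coordinates $(x+y,x-y)$, the metric is $\ell_\infty$ and $B=[-1,1]^2$. Divide $B$ into $36$ squares of side $1/3$, and assign each portal to one square containing it. In each occupied square, join one portal to $r$ and the others to that portal. The radius is at most $1+1/3+(H-1/3)=1+H$, and

$$L-M\le\frac k3+36\cdot\frac23\le\frac{M}{1.97}+24<0.99M .$$

For the lower bound, take $r$ and the nine points $(i,8-i)$, $0\le i\le8$. Then $\Delta=8$ and $M=24$. If $R<12$, the subtree of each child of $r$ has at most three terminals. Thus $r$ has at least three children, and $L\ge3\cdot8+6\cdot2=36$. ∎

## 4 Discussion

### 4.1 Why radius and stretch separate

In arbitrary metrics, the bounds of [9] and [14] on extra length differ only by a factor of two. The plane distinguishes them. A stretch bound gives little slack throughout the ball, so its slack integral has order $\Delta/\varepsilon$. A radius bound is tight only near the boundary. Each dyadic band at distance between $H$ and $\Delta$ from the boundary contributes $\Theta(\Delta)$ to the integral. The worst instance spreads its wire evenly over these bands, which produces the logarithm under the square root.

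### 4.2 What remains open

Theorems 1–3 give orders of growth. Their constants are large, and we make no claim about performance on small industrial nets. The term $\Delta^2/\min\sigma$ is tight for the radius profile but not for every profile. The exact constant in Theorem 5 remains open, and we have not treated other norms or dimensions.

## 5 Conclusion

In the Manhattan plane, the worst-case price of shallowness on sufficiently long nets is the geometric mean of the MST length and the slack integral, up to constant factors. This law determines the order of the cost–radius tradeoff and separates it from the cost–stretch tradeoff. The same sharing of shortcuts breaks the factor-two barrier on every instance.

## A Cells Adapted to the Slack

We describe the first quadrant; the others are reflections. Let $K=B\cap[0,\Delta]^2$ and $I_K=\int_K dx/\sigma(x)$. A path is *monotone* if neither coordinate decreases along it. A monotone path from $r$ has no detour.

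For a closed dyadic subsquare $Q$ of $[0,\Delta]^2$, let $s_Q$ be its side and $z_Q$ its lower-left corner. Call $Q$ *active* if $|z_Q|<\Delta$. Then $|z_Q|\le\Delta-s_Q$, so the lower-left triangular half of $Q$ lies in $K$. For active $Q$, put $\sigma_Q=\sigma(z_Q)$.

Fix $0<\theta\le1/16$. A *$\theta$-cell* is a maximal active square with $s_Q\le\theta\sigma_Q$. Since $\min\sigma>0$, there are finitely many cells. They have disjoint interiors and cover $K$. The *skeleton* is $W=K\cap\bigcup_Q\partial Q$, the union being over cells.

**Lemma 6.**

*(i) On $Q\cap K$ we have $\frac78\sigma_Q\le\sigma\le\frac98\sigma_Q$. Moreover, $\frac78I_K\le\sum_Qs_Q^2/\sigma_Q\le\frac94I_K$.*

*(ii) If $\Delta>\theta\sigma(r)$, every cell has $s_Q>\theta\sigma_Q/3$. Consequently $\sum_Qs_Q=\Theta(I_K/\theta)$ and $\sum_Q\sigma_Q=\Theta(I_K/\theta^2)$.*

*(iii) The skeleton is connected and contains a monotone path from $r$ to every $z_Q$.*

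*Proof.* (i) Points of $Q$ are within $2s_Q\le\sigma_Q/8$ of $z_Q$, which gives the first claim. The area of $Q\cap K$ lies between $s_Q^2/2$ and $s_Q^2$. Integrating $1/\sigma$ gives the second.

(ii) The square $[0,\Delta]^2$ is not a cell, so each cell has an active parent $Q'$ that fails the test. Hence

$$2s_Q>\theta\sigma_{Q'}\ge\theta(\sigma_Q-2s_Q)\ge\tfrac78\theta\sigma_Q .$$

The two sums now follow from (i).

(iii) Every point of $K\cap\partial Q$ is reached from $z_Q$ by a monotone path in $K\cap\partial Q$. It therefore suffices to reach the corners, and we use induction on $|z_Q|$. Both axes of $K$ lie in $W$, which handles corners on an axis.

For any other corner $z_Q$, some cell $Q'\ne Q$ contains $z_Q-(t,t)$ in its interior for all small $t>0$. Then $z_Q\in Q'$, and disjointness of interiors forces $z_Q\in\partial Q'$. Also $|z_{Q'}|<|z_Q|$. Extend the path to $z_{Q'}$ along $\partial Q'$. ∎

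## B Complete Proof of the Upper Bound

### B.1 Reduction to the portals

Run Partition($\sigma/6$). For a portal $p$ with parent $u$, (P2) and the Lipschitz condition give $6\mu_p>\sigma(u)\ge\sigma(p)-e_p$. Thus $\sigma(p)\le7\mu_p$, and (P3) yields

$$\sum_{p\text{ portal}}\sigma(p)\le7M.\tag{2}$$

Suppose that a graph contains all residuals and reaches each portal $p$ with detour at most $\sigma(p)/2$. Let $w$ lie at distance $t$ from the top $p$ of its residual, where $p=r$ is allowed. By (P1), $t\le\sigma(p)/6$. The detour of $w$ is at most

$$\sigma(p)/2+2t\le\sigma(p)-t\le\sigma(w).$$

A shortest-path tree of the graph therefore meets $\sigma$. The residuals have total length at most $M$, so it remains to connect the portals cheaply.

### B.2 Inside a cell

**Lemma 7.** *Let $k$ points lie in an axis-parallel square of side $s$, and let $b$ be one of them. They have a spanning tree of length at most $8s\sqrt k$ in which every point is within distance $4s$ of $b$.*

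*Proof.* Divide the square into four, assigning boundary points arbitrarily. Choose a representative in each occupied quarter, using $b$ in its own quarter. Join the other representatives to $b$, and recurse in each quarter.

An edge created at recursion depth $i\ge0$ has length at most $2s\,2^{-i}$. Depths strictly increase along a path from $b$, so such a path has length at most $4s$.

Fewer than $4^{i+1}$ edges have depth at most $i$. If the edges are ordered by depth, the $j$th therefore has length at most $4s/\sqrt j$. Summing over $j<k$ proves the lemma. ∎

Take the $\theta$-cells of all four quadrants with $\theta=1/16$. Assign each portal to one cell containing it. In a cell $Q$ with $k_Q\ge1$ portals, choose a portal $b_Q$ and apply Lemma 7. If $b_Q$ is reached without detour, each portal $p$ of $Q$ has detour at most

$$|b_Q|+4s_Q-|p|\le6s_Q\le\tfrac6{16}\cdot\tfrac87\,\sigma(p)<\sigma(p)/2 .$$

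By Cauchy–Schwarz, Lemma 6(i) and (2),

$$\sum_Qs_Q\sqrt{k_Q}\le\Big(\sum_Q\frac{s_Q^2}{\sigma_Q}\Big)^{1/2}\Big(\sum_Qk_Q\sigma_Q\Big)^{1/2}\le\sqrt{\tfrac94I\cdot8M}.\tag{3}$$

The trees inside the cells thus cost $O(\sqrt{MI})$.

### B.3 The backbone

We must reach each $b_Q$ without detour. If $\Delta\le\sigma(r)/16$, each quadrant is a single cell. Join each $b_Q$ to $r$, at cost at most $\Delta\le s_Q\sqrt{k_Q}$; this is covered by (3). Otherwise Lemma 6(ii) applies, and we treat each quadrant as follows.

*Steiner trees.* Add the skeleton and the edges $z_Qb_Q$. Lemma 6(iii) supplies monotone paths. The added length is at most $6\sum_Qs_Q=O(I)$.

*Terminal trees.* Group the occupied cells by their side $s$ and by the value of $y-x$ at their lower-left corner. Order each group away from the source. Consecutive corners differ by a positive integer multiple of $(s,s)$. Hence every point of a later cell dominates every point of an earlier one. Join $r$ and the points $b_Q$ of the group in this order. The resulting path is monotone.

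Let $\rho_s$ be the largest $|x|$ over points of $K$ in cells of side $s$. Each path for side $s$ has length at most $\rho_s$. The corner values $y-x$ are multiples of $s$ of absolute value at most $\rho_s-s$, so there are at most $2\rho_s/s$ such paths. The backbone costs at most

$$\sum_s2\rho_s^2/s\tag{4}$$

per quadrant. The sides are distinct numbers of the form $2^{-i}\Delta$, all exceeding $\min\sigma/48$. Since $\rho_s\le\Delta$, the sum is $O(\Delta^2/\min\sigma)$. This proves Theorem 1(a). ∎

## C Complete Proof of the Lower Bound

### C.1 The instance

Choose a quadrant with $I_K\ge I/4$. Fix $\theta\le1/16$ with $\Delta>\theta\sigma(r)$; its value is chosen in C.4.

For each $\theta$-cell $Q$, let $G_Q$ be the square of side $a=s_Q/2$ with lower-left corner $z_Q$. It lies in $K$. Let $c$ be its center. Let $q$ be the least power of two with $q\ge5\sigma_Q/a$, and put $g=a/(4q)$. Since $\sigma_Q\ge32a$, the number $q$ is even and $qa=\Theta(\sigma_Q)$.

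The *maze* of $Q$ has two kinds of wire:

- The *rings* are the curves $\|x-c\|_\infty=jg$ for $q\le j\le2q$. The outermost is $\partial G_Q$.
- For $q\le j<2q$, *gap* $j$ is the open region between rings $j$ and $j+1$. One *bridge* crosses it along the horizontal line through $c$. The bridge lies to the right of $c$ for odd $j$ and to the left for even $j$.

Fix a corner $t_Q$ of the innermost ring.

The skeleton and the mazes form a connected set. Each ring has length between $2a$ and $4a$. By Lemma 6(ii), the total wire length is $\Theta(\sum_Q\sigma_Q)=\Theta(I/\theta^2)$.

Choose $\eta=2^{-N}\Delta$ with $\eta\le g/2$ in every maze. All wires are then unions of edges of the lattice $\eta\mathbb Z^2$. Let $V$ be the set of lattice points on the wires. It lies in $K$ and contains $r$ and $(\Delta,0)$. It is connected by steps of length $\eta$, the smallest possible distance. As a lattice point meets at most four lattice edges,

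$$M=\eta(|V|-1)=\Theta(I/\theta^2).\tag{5}$$

### C.2 Rounding an arbitrary tree

Let $T$ be any Steiner tree meeting $\sigma$; terminal trees are a special case. Draw $U$ uniformly from $[0,1)$, and replace each coordinate $t$ of each vertex by $\eta\lfloor t/\eta+U\rfloor$. This map is monotone, has expectation $t$, and fixes lattice coordinates. It therefore fixes the terminals and preserves each edge length in expectation.

Replace every rounded edge by a shortest lattice path. Let $L'$ be the sum of the lengths of these paths, so that $\mathbb EL'=L(T)$. Their union is connected, contains $V$, and has at most $L'/\eta+1$ vertices. Let $N_Q$ count its nonterminal vertices in the interior of $G_Q$. These interiors are disjoint, so (5) gives

$$\eta\sum_QN_Q\le L'-M.\tag{6}$$

The path in $T$ from $r$ to $t_Q$ becomes a lattice walk. Its detour $D_Q$ satisfies

$$\mathbb ED_Q\le\sigma(t_Q)\le\tfrac98\sigma_Q\le qa/4.\tag{7}$$

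### C.3 The cost of one maze

Call $\|x-c\|_\infty$ the *level* of $x$. The walk starts at level at least $a/2$ and ends at level $a/4$. Its level is always a multiple of $\eta$ and changes by at most $\eta$ per step. It therefore visits all intermediate multiples of $\eta$, and the first visits occur in decreasing order of level.

Each gap contains $g/\eta-1\ge g/(2\eta)$ of these levels. Call a gap *bridged* if the first visit to at least one of its levels is at a terminal. That terminal must lie on the gap's bridge. A gap that is not bridged contributes at least $g/(2\eta)$ vertices to $N_Q$.

Pair gap $j+1$ with gap $j$ for each even $j$. There are $q/2$ pairs. If both gaps of a pair are bridged, the walk goes from a right bridge to a left bridge and moves left by at least $a/2$. These movements occupy disjoint time intervals for different pairs.

The detour of a walk from $r$ to a point of $K$ is twice its total leftward and downward movement. Hence at most $D_Q/a$ pairs have both gaps bridged, and

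$$\eta N_Q\ge\frac g2\Big(\frac q2-\frac{D_Q}{a}\Big).$$

By (7), $\mathbb E[\eta N_Q]\ge gq/8=s_Q/64$. Taking expectations in (6) gives

$$L(T)-M\ge\frac1{64}\sum_Qs_Q=\Omega(I/\theta).\tag{8}$$

### C.4 Choice of scale

Let $c_1$ be an absolute constant with $M\le c_1I/\theta^2$ in (5), and put $\theta=\sqrt{c_1I/m}$. We check the two conditions on $\theta$ when $m\ge C_0(I+\sigma(r))$ and $C_0\ge256c_1$.

First, $\theta\le1/16$. If $\sigma(r)\le2\Delta$, this already gives $\theta\sigma(r)<\Delta$. Otherwise $\sigma\ge\sigma(r)/2$ on $B$, whose area is $2\Delta^2$. Then $I\le4\Delta^2/\sigma(r)$, and

$$\theta^2\sigma(r)^2\le4c_1\Delta^2\sigma(r)/m<\Delta^2 .$$

Now (5) gives $\Omega(m)\le M\le m$, and (8) gives $L(T)-M=\Omega(\sqrt{mI})$. Enlarging $C_0$ proves Theorem 1(b). ∎

## D Radius, Stretch, and Common Factors

### D.1 Proof of Theorem 2

The upper bounds follow from Theorem 1(a), equation (1) and $\min\sigma=H$. For the lower bounds, put $\kappa=e^{18}$.

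Suppose that $H\ge\Delta/\kappa$. Then $I=O(\Delta)$ and $\sigma(r)=\Delta+H$, so Theorem 1(b) applies when $C$ is large. It gives $\Omega(\sqrt{mJ})$. In this range $\Delta^2/H=O(J)$ and $J=O(\sqrt{mJ})$, which proves both claims.

Suppose that $H<\Delta/\kappa$, and let $k=\lfloor\Delta/H\rfloor$. Take $r$ and the points $(i\Delta/k,\ \Delta-i\Delta/k)$ for $0\le i\le k$. These points are at least $2H$ apart, and $M\le3\Delta\le m$. A terminal tree of radius at most $\Delta+H$ must join each of them directly to $r$. Its extra length is at least $\Delta^2/H-3\Delta=\Omega(\Delta^2/H)$.

For a Steiner tree of radius at most $\Delta+H$, draw the edges as segments and fix $t\in[H,\Delta]$. The path to each nonroot terminal contains a point $x$ with $|x|=\Delta-t$, and the terminal is within $t+H\le2t$ of $x$. One point $x$ serves at most $4t/(2H)+1\le3t/H$ terminals. The tree therefore meets the curve $|x|=\Delta-t$ at least $\Delta/(3t)$ times. Since $|x|$ is 1-Lipschitz,

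$$L\ge\int_H^\Delta\frac{\Delta}{3t}\,dt=\frac\Delta3\ln\frac\Delta H .$$

As $\ln(\Delta/H)>18$, we obtain $L-M=\Omega(J)$.

This establishes the first term of each bound. If $m\ge C_0(I+\sigma(r))$, Theorem 1(b) establishes the second. Otherwise $m=O(J)$, and the second term is absorbed by the first because $J\le\Delta^2/H$. ∎

### D.2 Proof of Theorem 3

All upper bounds below use terminal trees, and all lower bounds allow Steiner points.

*Radius.* For an instance with $M\ge\lambda\Delta$, apply Theorem 1(a) with $H=\Delta\sqrt{\ln\lambda/\lambda}$. Then $J=O(\Delta\ln\lambda)$, and both $R/\Delta-1$ and $L/M-1$ are $O(\sqrt{\ln\lambda/\lambda})$.

Conversely, take $H=\Delta\lambda^{-1/4}$, so that $I=\Theta(\Delta\ln\lambda)$. For large $\lambda$, Theorem 1(b) applies with $m=C_0\lambda\Delta$ and gives an instance with $M\ge\lambda\Delta$. Every tree on it has $R/\Delta>1+\lambda^{-1/4}$ or $L/M\ge1+\Omega(\sqrt{\ln\lambda/\lambda})$.

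*Stretch.* Use the stretch profile of Section 2.1 in Appendix B. Here $\sigma(r)\le\Delta$, so Lemma 6(ii) applies. Every point $x\in K$ in a cell of side $s$ satisfies

$$\varepsilon|x|\le\sigma(x)\le\tfrac98\cdot48s=54s .$$

Thus $\rho_s\le\min\{\Delta,54s/\varepsilon\}$. The resulting bounds on the terms of (4) decay geometrically on both sides of $s=\varepsilon\Delta/54$, so their sum is $O(\Delta/\varepsilon)$. We obtain stretch $1+\varepsilon$ with

$$L\le M+O\big(\Delta/\varepsilon+\sqrt{M\Delta/\varepsilon}\big).$$

The choice $\varepsilon=\lambda^{-1/3}$ proves the upper bound.

For the same $\varepsilon$, every tree of stretch at most $1+\varepsilon$ meets the constant profile $\sigma\equiv\varepsilon\Delta$, which has $I=2\Delta/\varepsilon$. For large $\lambda$, Theorem 1(b) with $m=C_0\lambda\Delta$ gives an instance with $M\ge\lambda\Delta$ on which every such tree has

$$L/M\ge1+\Omega\big((\lambda\varepsilon)^{-1/2}\big)=1+\Omega(\lambda^{-1/3}).\qquad∎$$

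### D.3 Proof of Corollary 4

Put $H=\Delta/n$ and $\sigma(x)=(H+\Delta-|x|)/2$. By (1), $I=O(\Delta\ln n)$. Build the Steiner graph of Appendix B. Since $\sigma(r)\le\Delta$, it contains the skeleton.

A terminal with $|v|\le\Delta-H$ has $\sigma(v)\le\Delta-|v|$, so it is reached within distance $\Delta$. Every other terminal has $\sigma(v)<H$. Join it directly to the corner $z_Q$ of a cell containing it. This edge has length at most $2s_Q<H$ and completes a path without detour. The new edges cost at most $nH=\Delta$ in total. A shortest-path tree of the resulting graph has radius $\Delta$ and the stated length. ∎
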